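# Near-Maximal Safe Volume per Agent on Arbitrary Graphs: $k$-Hop Synthesis for Linear Multi-Agent Systems with Short-Range Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the centralized safe set survives when each of $N$ discrete-time linear agents sees only $k$ hops. The synthesis of Liu, Yan, Tian and Zhong assumes a bound on the closed-loop input variation and gives no guarantee on the size of its invariant set. We consider uniformly stabilizable agents with uniformly bounded data and local safe sets. Relative-state constraints span at most $r$ hops and number at most $mN$. Let $\mathcal C$ be the maximal controlled invariant set and let $\Lambda=\ln(2m/\epsilon)$. Suppose that $k\ge cr\Lambda^4/\epsilon$ and that the initial estimation errors are at most $\epsilon^2/(c\Lambda^2)$. We construct a nonlinear $k$-hop controller whose invariant set, generally nonconvex, has at least the volume of $(1-2\epsilon)\mathcal C$. The constant $c$ is independent of $N$ and of the graph, and no input-variation bound is needed. More generally, the set can be made to carry mass $e^{-\epsilon N}$ under any prescribed distribution on $(1-\epsilon)\mathcal C$. For this general statement, both requirements are optimal up to logarithmic factors.

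## I. INTRODUCTION

Agents in a platoon or a robot team share safety constraints, but each acts on a partial and inexact view of the others. A designer needs a set of initial states from which safety is guaranteed. The designer also needs to know how much larger that set could be with full information.

Distributed $k$-hop observers supply an agent with estimates of states beyond its neighbors [2], [3]. Liu, Yan, Tian and Zhong [1] combined such observers with safe control. Their main result, Theorem 6, derives a robust safety invariant (RSI) set from any feasible solution of a linear matrix inequality (LMI) program, whose objective is the log-volume of a product of ellipsoids. The theorem assumes bounded initial estimation errors. It also assumes a bound on $\|u_j(t+1)-u_j(t)\|$ along the closed loop, which the program does not enforce. The later version of [1] keeps the same error bounds and program. Other convex methods for distributed safety [4]–[6] likewise optimize within a chosen class of sets or policies.

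Comparisons with the centralized optimum are available for other problems. Localized controllers are near-optimal for linear-quadratic regulation under growth conditions on the graph [7], [8], and well-conditioned equality-constrained programs can be solved locally [9]. Hard inequality constraints behave differently. Max-min linear programs have local approximation schemes on slowly growing graphs, but not on general graphs of bounded degree [10]. Sparse advice makes locally checkable problems locally solvable on graphs of subexponential growth. On general graphs this fails, assuming the Exponential-Time Hypothesis [11]. We know of no earlier guarantee of near-maximal safe volume on arbitrary graphs.

We show that log-volume per agent can be nearly maximized with no growth condition. There are three contributions.

1. We give a local solver for feasible convex problems with bounded variables and pairwise affine constraints. After a sparse correction, it satisfies every constraint to a prescribed tolerance on any graph (Theorem 1).
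2. Under the conditions in the abstract, we obtain an RSI set whose log-volume per agent is within $O(\epsilon)$ of the centralized optimum (Theorem 2). We assume neither LMI feasibility nor an input-variation bound. For comparison, the per-agent volume ratio certified by [1] is $O(k^{-1/2})$ on connected networks with $N>k$ whose open-loop spectral radii are bounded away from zero (Proposition 1).
3. For the version of Theorem 2 with an arbitrary distribution, we show that the orders $r/\epsilon$ for the range and $\epsilon^2$ for the error are necessary (Theorem 3).

The improvement has a cost. Our controllers are nonlinear and have memory, whereas those of [1] are linear. Theorem 2 says nothing when $k/r$ is small or the errors are large.

Several ingredients are borrowed. Sparse advice comes from distributed computing [11]. The solver is a Bregman proximal method [12] with a version of Sherman's regularizer [13]; high-accuracy solvers based on that regularizer appear in [14]. We also use shifted grids [15], tracking of a nominal plan [16], and signaling through small input perturbations [17].

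## II. PRELIMINARIES AND PROBLEM FORMULATION

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and $\Pi_Z$ for Euclidean projection onto $Z$. For a vector with one block per agent, $\|x\|_*:=\max_i\|x_i\|$. All proofs are collected in the Appendix.

### A. Multi-Agent System

The agents are the $N$ nodes of an undirected graph $\mathcal G$ with distance $d(i,j)$. They obey

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i\in\mathbb R^{n_x},\ u_i\in\mathbb R^{n_u}.\tag{1}$$

Let $\mathcal X^i:=\{x_i: C_ix_i\le\mathbf 1\}$, and let $\mathcal P$ be a set of ordered pairs of distinct agents. The input set and the safe set are

$$\mathcal U:=\{u:\|u_i\|_\infty\le u^i_{\max}\ \forall i\},$$
$$\mathcal X:=\{x: x_i\in\mathcal X^i\ \forall i,\quad |d_i(x_i-x_p)|\le b^i_p\ \ \forall (i,p)\in\mathcal P\}.$$

The pairs in $\mathcal P$ are the edges of an undirected *constraint graph*. Let $r\ge1$ be an integer bound on $d(i,p)$ over $\mathcal P$, and let $m:=\max\{1,|\mathcal P|/N\}$.

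In [1], $\mathcal P$ contains all pairs within $k$ hops. Redundant pairs may be deleted before $r$ and $m$ are computed. For example, if the local sets are uniformly bounded and $b^i_p/\|d_i\|$ grows linearly with $d(i,p)$, then $r$ is bounded independently of $k$.

### B. Information Structure and Regularity

**Assumption 1.** Agent $i$ measures $x_i(t)$ at all times. At $t=0$ it knows the states of its neighbors. For $2\le d(i,j)\le k$ it holds an estimate $\hat x^i_j$ with $\|\hat x^i_j-x_j(0)\|_\infty\le\delta$. The errors are otherwise arbitrary and may differ between agents.

The observer initialization of [1] provides this information, with $\delta$ equal to the largest initial error bound.

**Assumption 2.** There are $c_0\ge1$, $\rho\in(0,1)$ and gains $K_i$ such that $G_i:=A_i+B_iK_i$ satisfies $\|G_i^t\|\le c_0\rho^t$ for all $t$. The norms of $A_i$, $B_i$, $K_i$, of $d_i/b^i_p$ for $(i,p)\in\mathcal P$, of the rows of $C_i$, and of the points of $\mathcal X^i$ are at most $c_0$. Also $1/c_0\le u^i_{\max}\le c_0/\sqrt{n_u}$.

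For a single network, this only requires stabilizable agents and bounded local safe sets. Throughout, constants depend only on $c_0,\rho,n_x,n_u$.

Let $K$ and $G$ be the corresponding block-diagonal matrices. Define the sublinear function $\Gamma(x,u):=\inf\{s>0:(x,u)\in s(\mathcal X\times\mathcal U)\}$ and put $\sigma:=1/(16c_0^3)$. Assumption 2 gives

$$\Gamma(x,u)\le2c_0\max\{\|x\|_*,\|u\|_*\},\qquad \Gamma(G^tx,KG^tx)\le\frac{\|x\|_*}{8\sigma}.\tag{2}$$

### C. Problem Formulation

A Borel set $\mathcal X_{\rm RSI}\subseteq\mathcal X$ is an *RSI set* of a controller if every $x(0)\in\mathcal X_{\rm RSI}$ and all admissible estimates lead to $x(t)\in\mathcal X_{\rm RSI}$ and $u(t)\in\mathcal U$ for all $t$. This is the invariance required in [1, Problem 1].

Let $\mathcal C$ be the set of states from which some input sequence in $\mathcal U$ keeps the state in $\mathcal X$. It is compact and convex, and by (2) it contains $\{\|x\|_*\le8\sigma\}$. It contains every RSI set of every controller, including centralized ones.

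**Problem 1.** Under Assumptions 1 and 2, find a controller with an RSI set for which $(\operatorname{vol}\mathcal X_{\rm RSI}/\operatorname{vol}\mathcal C)^{1/N}$ is close to one, with requirements on $k$ and $\delta$ that do not depend on $N$.

## III. DISTRIBUTED $k$-HOP PLANNING AND ERROR ANALYSIS

Each agent will round its estimates, compute a short plan and track it. Fix $\epsilon\in(0,1/2]$ and set

$$\Lambda:=\ln\frac{2m}{\epsilon},\qquad h:=\frac{\epsilon}{c_1},\qquad \beta:=\frac{\epsilon}{c_2\Lambda^2},\qquad \alpha:=\frac{1-\rho}{16c_0^4},$$
$$H_0:=\Big\lceil\frac{\ln(2/\epsilon)}{\ln(1+\alpha)}\Big\rceil,\qquad H:=H_0+\Big\lceil\frac{\ln(c_0/h)}{\ln(1/\rho)}\Big\rceil=O(\Lambda).$$

The constant $c_1\ge\max\{16,2\sqrt{n_x}/\sigma\}$ is fixed in Lemma 3. The constant $c_2\ge1$ is fixed afterwards, in the proof of Theorem 2.

### A. Agreement on Rounded Estimates

Let $J:=\lceil2n_x/\beta\rceil$ and $\mathbb L_s:=h(\mathbb Z+s/J)$ for integers $s$ modulo $J$. Given a set $S$ of scalar coordinates of $x$, the map $Q_{s,S}$ rounds the coordinates in $S$ down to $\mathbb L_{s+1}$ and all others down to $\mathbb L_s$.

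We call $Q_{s,S}$ *stable at $x$* if it is constant on $\{x':\|x'-x\|_\infty\le\delta\}$. In that case all agents obtain the same rounded values from their different estimates.

**Lemma 1.** *Let $2\delta<h/J$. For every $x$, at least $e^{-\beta N}J$ shifts $s$ admit a set $S$ with $|S|\le\beta N$ such that $Q_{s,S}$ is stable at $x$.*

### B. Plans of Logarithmic Length

**Definition 1.** Given a state $\tilde x$, agent $i$ is *quiet* if $\|\tilde x_j\|\le2\sigma$ for every $j$ within distance $H$ of $i$ in the constraint graph. A *plan* is a vector $z_i=(\bar x_i(t),\bar u_i(t))_{0\le t<H}$. Let $Z_i(\tilde x)$ consist of the plans that

- obey (1), start at $\tilde x_i$, and lead to $\|\bar x_i(H)\|\le h$;
- satisfy $\bar x_i(t)\in(1-\epsilon/8)\mathcal X^i$ and $\|\bar u_i(t)\|_\infty\le(1-\epsilon/8)u^i_{\max}$ for $t<H$;
- satisfy $\bar u_i(t)=K_i\bar x_i(t)$ for $t<H$ if $i$ is quiet.

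These sets are compact and convex, and they lie in the ball of radius $\kappa:=c_0\sqrt{2H}$. The rule for quiet agents serves to keep a fixed neighborhood of the origin safe.

**Lemma 2.** *Under Assumption 2, for every $\tilde x\in(1-\epsilon/2)\mathcal C$ there are plans $z_i\in Z_i(\tilde x)$ such that*

$$\pm d_i(\bar x_i(t)-\bar x_p(t))/b^i_p\le1-\epsilon/8\qquad\forall(i,p)\in\mathcal P,\ t<H.\tag{3}$$

### C. Local Solution with Sparse Corrections

It remains to solve (3) locally. We state the result for a general system of constraints

$$g_\ell(z):=a_{\ell,i}^\top z_i+a_{\ell,p}^\top z_p-b_\ell\le0,\qquad \ell\in E.$$

Each $\ell$ involves two distinct agents $i,p$, and $\|a_{\ell,i}\|,\|a_{\ell,p}\|,|b_\ell|\le1$. The input consists of nonempty compact convex subsets $Z_i$ of the unit ball. Put $Z:=\prod_iZ_i$.

**Theorem 1.** *Let $|E|\le\bar mN$ with $\bar m\ge1$, and let $\beta,\gamma\in(0,1/2]$. For each $\theta\in\mathbb N^E$ there is an algorithm whose output $\hat z_i\in Z_i$ depends only on the sets $Z_j$ within distance*

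$$q=O\Big(\frac1\gamma\ln^3\frac{\bar m}{\beta\gamma}\Big)$$

*of $i$ in the constraint graph, with the following property. If some point of $Z$ satisfies all constraints, then there are $\theta$ with $\sum_\ell\theta_\ell\le\beta N$ and $z^*\in Z$ such that*

**a)** *$g_\ell(z^*)\le\gamma$ for every $\ell\in E$;*

**b)** *$\|\hat z_i-z^*_i\|\le\gamma$ for all but at most $\beta N$ agents.*

We apply Theorem 1 to the variables $z_i/\kappa$ and the inequalities (3) divided by $c_0\kappa$, with $\bar m=2Hm$ and $\gamma=h/(c_0\kappa)$. In the original units, both tolerances are at most $h$. The output of agent $i$ depends on $\tilde x$ only within

$$r(q+H)=O(r\Lambda^{7/2}/\epsilon)\tag{4}$$

hops in $\mathcal G$. Agent $i$ can therefore compute it by simulating the algorithm on its own rounded estimates.

## IV. SAFE CONTROLLER DESIGN

### A. Plan Tracking

Let $\mathcal M$ be the finite set of plans with entries in $h\mathbb Z\cap[-2c_0,2c_0]$. Then $\ln|\mathcal M|=O(\Lambda^2)$. Agent $i$ stores a plan $\pi_i\in\mathcal M$ with first pair $(\pi_i^x,\pi_i^u)$ and applies

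$$u_i=\pi^u_i+K_i(x_i-\pi^x_i)+v_i,\qquad\|v_i\|\le h.\tag{5}$$

It then updates $\pi_i$ by deleting the first pair and appending zeros.

Let $\mathcal W$ be the set of pairs $(x,\pi)$ from which this recursion gives $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t$ and all admissible sequences $v$. By definition, $\mathcal W$ is closed and invariant.

**Lemma 3.** *Under Assumption 2, the following holds if $c_1$ is large enough. Let $(\bar x,\bar u)$ be a trajectory of (1) with $\Gamma(\bar x(t),\bar u(t))\le1-\epsilon/16$ for $t<H$ and $\|\bar x(H)\|_*\le h$. If $\|x-\bar x(0)\|_\infty\le h$ and $\pi$ is entrywise within $2h$ of $(\bar x(t),\bar u(t))_{t<H}$, then $(x,\pi)\in\mathcal W$.*

The set $\mathcal W$ involves the controller memory, while an RSI set is a set of plant states. To pass from one to the other, we use $v_i$ to record the memory in the state.

For each agent with $B_i\ne0$, choose $\omega_i$ with $\|B_i^\top\omega_i\|=1$. Choose distinct numbers $\tau(\pi)\in[0,h)$ for $\pi\in\mathcal M$. The state of such an agent *carries the tag* $\pi$ if $\omega_i^\top x_i\in\tau(\pi)+h\mathbb Z$. A correction $v_i=\varsigma B_i^\top\omega_i$ with $\varsigma\in[0,h)$ can give the next state any desired tag. The set $\mathcal T$ of states in which some agent carries a tag has volume zero.

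### B. A Finite Family of Controllers

In this subsection, $2\delta<h/J$ and $k\ge r(q+H)$.

**Definition 2.** A *label* $\lambda=(s,S,\theta,P)$ consists of a shift $s$, a set $S$ of at most $\beta N$ coordinates, a vector $\theta\in\mathbb N^E$ with sum at most $\beta N$, and a table $P$ assigning plans in $\mathcal M$ to at most $\beta N$ agents. The label is fixed offline.

At $t=0$, agent $i$ rounds its data with $Q_{s,S}$ and selects $\pi_i$ by the first applicable rule.

1. If its unrounded state carries a tag, it takes that plan.
2. If it is quiet according to its rounded data, it takes the plan generated by $\bar u_i=K_i\bar x_i$ from its rounded state.
3. If $P$ assigns it a plan, it takes that plan.
4. Otherwise it takes the output $\hat z_i$ of Theorem 1 for $\theta$, or zero if a required set $Z_j$ is empty.

Plans from rules 2 and 4 are rounded down to $h\mathbb Z$. Agents with $B_i=0$ apply $u_i=0$. All others apply (5), choosing $v_i$ so that the next state carries the updated plan as its tag.

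Let $\mathcal A_\lambda$ be the set of $x$ at which $Q_{s,S}$ is stable and for which rules 2–4 give $(x,\pi)\in\mathcal W$. This is a Borel set, because $\pi$ is constant on each rounding cell. Let $\mathcal B:=\{\|x\|_*\le\sigma\}$.

**Lemma 4.** *Under Assumptions 1 and 2, the controller with label $\lambda$ has an RSI set containing $(\mathcal A_\lambda\cup\mathcal B)\setminus\mathcal T$.*

### C. Near-Maximal RSI Sets

The sets $\mathcal A_\lambda$ cover $(1-\epsilon)\mathcal C$, and the sparsity of the labels limits their number. One of these sets must therefore be large.

**Theorem 2.** *Let Assumptions 1 and 2 hold on an arbitrary graph. There is a constant $c=c(c_0,\rho,n_x,n_u)$ with the following property. Let $\epsilon\in(0,1/2]$ and $\Lambda=\ln(2m/\epsilon)$, and suppose that*

$$k\ge\frac{c\,r\Lambda^4}{\epsilon},\qquad\delta\le\frac{\epsilon^2}{c\Lambda^2}.\tag{6}$$

*For every Borel probability measure $\mathbb P$ on $(1-\epsilon)\mathcal C$, some controller of Definition 2 has an RSI set that contains Lebesgue-almost every point of $\mathcal B$ and satisfies*

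$$\mathbb P(\mathcal X_{\rm RSI})\ge e^{-\epsilon N}.\tag{7}$$

*In particular, some such controller achieves*

$$(1-2\epsilon)^{n_x}\le\Big(\frac{\operatorname{vol}\mathcal X_{\rm RSI}}{\operatorname{vol}\mathcal C}\Big)^{1/N}\le1.\tag{8}$$

For bounded $r$ and $m$, large $k$ and small $\delta$, the loss per agent is $O(k^{-1}\ln^4k+\sqrt\delta\ln(1/\delta))$. Remote information is used only at $t=0$. No later estimation error has to be bounded, which is why no input-variation hypothesis appears.

**Remark 1.** The proof gives a randomized synthesis from one sample of $\mathbb P$. It solves at most $1+\beta N$ convex programs and runs the algorithm of Theorem 1 once. For any $\eta\in(0,1)$, the result satisfies $\mathbb P(\mathcal X_{\rm RSI})\ge\eta e^{-\epsilon N}$ with probability at least $1-\eta$.

**Remark 2.** The tags rely on the noise-free dynamics and exact own-state measurements of the model in [1]. They are needed only for invariance in the plant state space. If rule 1 is dropped and $v=0$, every trajectory from $\mathcal A_\lambda\cup\mathcal B$ still satisfies all constraints, because $\mathcal W$ is invariant. It also converges to zero, because $x(t+1)=Gx(t)$ for $t\ge H$.

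## V. COMPARISON AND WORST-CASE EXAMPLES

We first compare with the program OP of [1]. Its RSI set is $\mathcal X_{\rm OP}=\{x\in\mathcal X:x_i^\top L_i^{-1}x_i\le1\ \forall i\}$, where each ellipsoid lies in $\mathcal X^i$.

Let $m_i$ be the number of other agents within $k$ hops of $i$. Let $K_i'$ be the block of the synthesized gain that acts on $x_i$, and put $G_i':=A_i+B_iK_i'$. Take Schur complements in the contraction, input and relative-state LMIs of OP, and discard the nonnegative terms from other agents. This gives

$$G_i'L_iG_i'^\top\preceq\frac{L_i}{m_i+1},\qquad fL_if^\top\le\frac{(u^i_{\max})^2}{m_i+1},\qquad d_iG_i'L_iG_i'^\top d_i^\top\le\frac{(b^i_p)^2}{m_i+1}\tag{9}$$

for every row $f$ of $K_i'$ and every other agent $p$ within $k$ hops.

**Proposition 1.** *Suppose that OP is feasible.*

**a)** *If Assumption 2 holds and each $A_i$ has spectral radius $\varrho_i>0$, then for a constant $c'$,*

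$$\frac{\operatorname{vol}\mathcal X_{\rm OP}}{\operatorname{vol}\mathcal C}\le\prod_i\frac{c'}{\varrho_i\sqrt{m_i+1}}.$$

**b)** *If all $d_i$ are equal, $b^i_p=b^p_i$, and all $m_i\ge3$, then $\mathcal X_{\rm OP}$ is an RSI set of $u_i=K_i'x_i$.*

On a connected graph with $N>k$ we have $m_i\ge k$. If the $\varrho_i$ are bounded away from zero, part a) gives a per-agent ratio of $O(k^{-1/2})$, in contrast with (8). Part b) shows that for symmetric constraints and $m_i\ge3$, the set certified in [1] needs neither observers nor the input-variation hypothesis.

The following examples show that (6) has the right orders for conclusion (7).

**Theorem 3.** *Let $k\ge\max\{2,r\}$ and $\epsilon>0$. Suppose that either*

**a)** *$\epsilon<r/(8k)$, or*

**b)** *$r=2$ and $\epsilon\le\min\{1/64,\sqrt\delta/16\}$.*

*Then there are arbitrarily large networks on a path, with $m\le2$, $n_x=5$, $n_u=1$, $c_0=3$ and $\rho=1/2$, and measures $\mathbb P$ on $(1-\epsilon)\mathcal C$, such that $\mathbb P(\mathcal X_{\rm RSI})<e^{-\epsilon N}$. This holds for every RSI set of every controller whose first inputs are functions of the information in Assumption 1, whatever is communicated later.*

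## VI. CONCLUSION

For uniformly stabilizable agents with bounded data and short-range constraints, sufficiently accurate initial $k$-hop estimates recover nearly all of the centralized log-volume per agent on every graph. The required range and accuracy are optimal up to logarithms when the distribution of initial states is arbitrary. We have not shown that they are optimal for volume alone. It also remains open whether (8) can be achieved with a convex RSI set.

## APPENDIX

***Proof of Lemma 1.*** Let $S_s$ be the set of coordinates of $x$ within $\delta$ of $\mathbb L_s$. Distinct lattices are at least $h/J>2\delta$ apart, so the sets $S_s$ are disjoint. Under $Q_{s,S_s}$, no coordinate is within $\delta$ of the lattice to which it is rounded. Hence this map is stable at $x$.

The number of shifts with $|S_s|>\beta N$ is at most
$$\frac{n_xN}{\max\{1,\beta N\}}\le\frac J2\min\{1,\beta N\}.$$
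The claim follows from $1-\frac12\min\{1,y\}\ge e^{-y}$ for $y\ge0$. ∎

***Proof of Lemma 2.*** We first damp a safe trajectory in time. Let $(x^\circ,u^\circ)$ be a trajectory in $\mathcal X\times\mathcal U$ starting at $\tilde x/(1-\epsilon/2)$. Put $\chi_t:=\min\{1,(\epsilon/2)(1+\alpha)^t\}$ and define
$$w(0)=0,\qquad w(t+1)=Gw(t)+(\chi_{t+1}-\chi_t)x^\circ(t+1),$$
$$x'(t):=(1-\chi_t)x^\circ(t)+w(t),\qquad u'(t):=(1-\chi_t)u^\circ(t)+Kw(t).$$
Substitution shows that $(x',u')$ obeys (1) and starts at $\tilde x$.

Since $0\le\chi_{t+1}-\chi_t\le\alpha\chi_t$, we have $\|w(t)\|_*\le c_0^2\alpha\chi_t/(1-\rho)=\chi_t/(16c_0^2)$. By (2),
$$\Gamma(x'(t),u'(t))\le1-\chi_t+\chi_t/8\le1-\epsilon/4.$$
Also $\chi_t=1$ for $t\ge H_0$, so $\|x'(H)\|_*\le c_0\rho^{H-H_0}\le h$.

Next we modify this trajectory near the quiet agents. Let $n_i\in\mathbb N\cup\{\infty\}$ be the distance from $i$ to the quiet agents in the constraint graph, and put
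$$\psi_i:=\max\{0,(1+\epsilon)(1+\alpha)^{-n_i}-\epsilon\}\in[0,1].$$
Quiet agents have $\psi_i=1$. If $\psi_i>0$, then $n_i\le H_0$, so $\|\tilde x_i\|\le2\sigma$. Agents adjacent in the constraint graph satisfy $\psi_i-\psi_p\le\alpha(\psi_p+\epsilon)$.

Let $(x'',u'')$ be the trajectory of $u=Kx$ that starts at $\tilde x_i$ where $\psi_i>0$ and at zero elsewhere. It satisfies $\Gamma\le1/4$ by (2), and $\|x''(H)\|_*\le h$. Define
$$(\bar x_i,\bar u_i):=(1-\psi_i)(x_i',u_i')+\psi_i(x_i'',u_i'').$$
By convexity, these plans lie in $Z_i(\tilde x)$.

For a constrained pair, name its members so that $\psi_i\ge\psi_p$. Then
$$\bar x_i-\bar x_p=(1-\psi_p)(x_i'-x_p')+\psi_p(x_i''-x_p'')+(\psi_i-\psi_p)(x_i''-x_i').$$
The left side of (3) is therefore at most
$$1-\frac\epsilon4-\frac{\psi_p}2+2c_0^2\alpha(\psi_p+\epsilon)\le1-\frac\epsilon8,$$
because $2c_0^2\alpha\le1/8$. ∎

***Proof of Theorem 1.*** Put $M:=14\bar m/\beta$ and $\mu:=\gamma/\ln M\le1$. If $\ell$ involves $i$ and $p$, write $z_{[\ell]}:=(z_i,z_p)$ and $\varphi_\ell(z):=\frac12\|z_{[\ell]}\|^2$. On $Z$ we have $0\le\varphi_\ell\le1$ and $|g_\ell|\le3$. Sums over $\ell\ni i$ run over the constraints involving $i$.

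*Step 1: choice of $\theta$.* Define
$$F_\theta(z):=\tfrac12\|z\|^2+\sum_\ell\exp\big(\theta_\ell+g_\ell(z)/\mu+\varphi_\ell(z)\big).$$
Let $V(\theta)$ be its minimum on $Z$, let $z^*$ be the minimizer, and let $\nu^*_\ell$ be the $\ell$th exponential term at $z^*$. Put $\Sigma:=\sum_\ell(e^{\theta_\ell}-1)$. Evaluating $F_\theta$ at a feasible point gives
$$V(\theta)\le4\bar mN+3\Sigma.$$

The function $F$ is jointly convex in $(\theta,z)$. Its gradient inequality and the optimality of $z^*$ show that raising $\theta_\ell$ by one raises $V$ by at least $\nu_\ell^*$.

Start from $\theta=0$. While some $\ell$ has $\nu^*_\ell>Me^{\theta_\ell}$, raise $\theta_\ell$ by one and recompute $z^*$. Each step raises $V$ by at least $Me^{\theta_\ell}$ and raises $\Sigma$ by an amount between $1$ and $2e^{\theta_\ell}$. Thus $M\Sigma/2\le4\bar mN+3\Sigma$ throughout, which gives $\Sigma\le\beta N$. The process stops after at most $\beta N$ steps, and then

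$$\sum_\ell\theta_\ell\le\beta N,\qquad\sum_\ell e^{\theta_\ell}\le2\bar mN,\qquad\nu^*_\ell\le Me^{\theta_\ell}.\tag{10}$$

The last inequality gives $g_\ell(z^*)\le\mu\ln M=\gamma$. This proves a).

*Step 2: the algorithm.* Its state is $(z,y)\in Z\times\mathbb R^E$ with $\|y\|_\infty\le4/\mu$. Initially $z_i=\Pi_{Z_i}(0)$ and $y=0$. Write $\nu_\ell(y):=e^{\theta_\ell+y_\ell}$ and $W_i(y):=1+\sum_{\ell\ni i}\nu_\ell(y)$. Given the current state, define
$$\zeta_i(y'):=\Pi_{Z_i}\left(\frac{W_i(y)z_i-\sum_{\ell\ni i}\nu_\ell(y')a_{\ell,i}}{(1+\mu)W_i(y')}\right),$$
$$\Psi_\ell(y'):=\frac{40y_\ell+g_\ell(\zeta(y'))+\varphi_\ell(z)-(1-\mu)\varphi_\ell(\zeta(y'))}{40+\mu}.$$
One step of the algorithm applies $\Psi$ a fixed number $n$ of times:
$$y^+:=\Psi^n(y),\qquad z^+:=\zeta(y^+).$$
A step enlarges the radius of dependence by at most $n+1$.

The terms following $40y_\ell$ have a sum of absolute value at most $4$. Hence $\|\Psi(y')\|_\infty\le4/\mu$ and $\|\Psi(y')-y\|_\infty\le1/5$.

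On the box $\|y'-y\|_\infty\le1/5$, the numerator in $\zeta_i$ has norm at most $3W_i(y')$. Along a direction of unit infinity norm, the derivatives of this numerator and of $W_i(y')$ both have norm at most $W_i(y')$. Projection is nonexpansive, so $\zeta_i$ is $4$-Lipschitz on the box. Both $g_\ell$ and $\varphi_\ell$ are $2$-Lipschitz for $\|\cdot\|_*$. Thus $\Psi$ contracts the box by a factor of at most $16/40<1/2$, and

$$(40+\mu)\|y^+-\Psi(y^+)\|_\infty\le\xi:=9\cdot2^{-n}.\tag{11}$$

*Step 3: a Bregman distance.* For $w=(z,\nu)\in Z\times\mathbb R^E_{>0}$, with $W_i=1+\sum_{\ell\ni i}\nu_\ell$, define
$$R(w):=\tfrac12\sum_iW_i\|z_i\|^2+40\sum_\ell(\nu_\ell\ln\nu_\ell-\nu_\ell),$$
$$D(w',w):=R(w')-R(w)-\langle\nabla R(w),w'-w\rangle.$$
Put $\Delta_\ell:=\|z'_{[\ell]}-z_{[\ell]}\|$, $\bar\nu_\ell:=\max\{\nu_\ell,\nu_\ell'\}$ and $I_\ell:=\nu_\ell'\ln(\nu_\ell'/\nu_\ell)-\nu_\ell'+\nu_\ell$. Then

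$$\frac{(\nu_\ell'-\nu_\ell)^2}{2\bar\nu_\ell}\le I_\ell\le(\nu_\ell'-\nu_\ell)\ln\frac{\nu_\ell'}{\nu_\ell}.\tag{12}$$

The lower bound follows from Taylor's theorem. The upper bound follows by adding the same nonnegative expression with $\nu_\ell$ and $\nu_\ell'$ exchanged.

Expanding $D$ gives
$$D(w',w)=\tfrac12\|z'-z\|^2+\sum_\ell\Big[\tfrac12\bar\nu_\ell\Delta_\ell^2+(\nu_\ell'-\nu_\ell)\,o_\ell^\top(z'_{[\ell]}-z_{[\ell]})+40I_\ell\Big].$$
Here $o_\ell=z_{[\ell]}$ if $\nu_\ell'\ge\nu_\ell$, and $o_\ell=(z_{[\ell]}+z'_{[\ell]})/2$ otherwise. Since $\|o_\ell\|\le\sqrt2$, Young's inequality and (12) bound the middle term in absolute value by $\frac14\bar\nu_\ell\Delta_\ell^2+4I_\ell$. Therefore

$$36\sum_\ell I_\ell\le D(w',w)-\tfrac12\|z'-z\|^2\le\sum_\ell\big(\tfrac34\bar\nu_\ell\Delta_\ell^2+44I_\ell\big).\tag{13}$$

In particular, $D\ge0$.

Define an operator $T$ with components
$$T_i(w):=\sum_{\ell\ni i}\nu_\ell a_{\ell,i}+\mu W_iz_i,\qquad T_\ell(w):=\mu(\ln\nu_\ell-\theta_\ell)-g_\ell(z)-\mu\varphi_\ell(z).$$
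In $\langle T(w)-T(w'),w-w'\rangle$ the terms containing the $a_{\ell,i}$ cancel. What remains is
$$\mu\|z-z'\|^2+\mu\sum_\ell\Big[\tfrac12(\nu_\ell+\nu_\ell')\Delta_\ell^2+(\nu_\ell'-\nu_\ell)\ln\frac{\nu_\ell'}{\nu_\ell}\Big].$$
By (12) and (13), this is at least $\mu D(w',w)/44$.

At $w^*=(z^*,\nu^*)$ we have $T_\ell=0$ and $T_i=\mu\nabla_{z_i}F_\theta(z^*)$. Hence $\langle T(w^*),w-w^*\rangle\ge0$, and so

$$\langle T(w),w-w^*\rangle\ge\frac\mu{44}D(w^*,w).\tag{14}$$

*Step 4: convergence.* Let $w=(z,\nu(y))$ and $w^+=(z^+,\nu(y^+))$ be consecutive iterates. Put $U:=\nabla R(w^+)-\nabla R(w)+T(w^+)$. The projection defining $z_i^+$ gives $\langle U_i,z_i^*-z_i^+\rangle\ge0$. Also $U_\ell=(40+\mu)(y_\ell^+-\Psi_\ell(y^+))$, so $|U_\ell|\le\xi$ by (11).

The three-point identity for $D$ and (14) now give
$$\begin{aligned}D(w^*,w)-D(w^*,w^+)&=D(w^+,w)+\langle U-T(w^+),w^*-w^+\rangle\\&\ge\frac\mu{44}D(w^*,w^+)-\xi\|\nu^+-\nu^*\|_1.\end{aligned}$$

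Evaluate $I_\ell$ at the pair $(w^*,w^+)$. If $\nu_\ell^+\le2\nu_\ell^*$, then $|\nu_\ell^+-\nu_\ell^*|\le\nu_\ell^*$. Otherwise (12) gives $|\nu_\ell^+-\nu_\ell^*|\le4I_\ell$. By (10) and (13), it follows that $\|\nu^+-\nu^*\|_1\le M^2N+D(w^*,w^+)$.

For $\xi\le\mu/88$, the distance $D_t$ after $t$ steps therefore satisfies
$$D_t\le(1+\mu/88)^{-t}D_0+88\,\xi M^2N/\mu.$$
Moreover $D_0=O(M^3N)$, by (10), (13) and $\Delta_\ell^2\le8$.

Put $L:=\ln(\bar m/(\beta\gamma))$. Suitable $n=O(L)$ and $t=O(L/\mu)$, depending only on $\bar m,\beta,\gamma$, give $D_t\le\beta\gamma^2N/2$. Let $\hat z$ be the resulting iterate. By (13), $\|\hat z-z^*\|^2\le\beta\gamma^2N$, which proves b). The radius is at most $t(n+1)=O(L^3/\gamma)$. ∎

***Proof of Lemma 3.*** Redefine $\bar x(t)=0$ and $\bar u(t)=0$ for $t\ge H$. This violates (1) at one step only, and by at most $h$.

Put $w(t):=x(t)-\bar x(t)$. By (5),
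$$u(t)=\bar u(t)+Kw(t)+O(h),\qquad w(t+1)=Gw(t)+O(h),\qquad w(0)=O(h)$$
in the norm $\|\cdot\|_*$. The implied constants do not depend on $c_1$, $H$ or $v$. Since $\sum_t\|G_i^t\|\le c_0/(1-\rho)$, we get $\|w(t)\|_*=O(h)$ uniformly in $t$. By (2), $\Gamma(x(t),u(t))\le1-\epsilon/16+O(\epsilon/c_1)$, which is at most $1$ for large $c_1$. ∎

***Proof of Lemma 4.*** Let $\Omega$ be the set of $x$ for which there is $\pi$ with $(x,\pi)\in\mathcal W$ such that every agent with $B_i\neq0$ carries the tag $\pi_i$. This set is closed. Put
$$\mathcal X_{\rm RSI}:=\big((\mathcal A_\lambda\cup\mathcal B)\setminus\mathcal T\big)\cup\Omega.$$

We claim that for every $x(0)$ in this set and all admissible estimates, there is $\pi$ with $(x(0),\pi)\in\mathcal W$ such that each agent with $B_i\ne0$ selects $\pi_i$.

- On $\Omega$, this follows from rule 1.
- On $\mathcal A_\lambda\setminus\mathcal T$, it follows from the stability of the rounding and the definition of $\mathcal A_\lambda$.
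- On $\mathcal B\setminus\mathcal T$, every rounded estimate has norm at most $\sigma+\sqrt{n_x}(h+\delta)\le2\sigma$. All agents therefore use rule 2. The corresponding trajectory has $\Gamma\le1/4$ and norm at most $h$ at time $H$, so Lemma 3 applies.

In particular, $\mathcal X_{\rm RSI}\subseteq\mathcal X$. For an agent with $B_i=0$, replacing (5) by $u_i=0$ is admissible and does not change the state. The invariance of $\mathcal W$ gives $u(t)\in\mathcal U$ for all $t$. Together with the choice of $v$, it gives $x(t)\in\Omega$ for all $t\ge1$. ∎

***Proof of Theorem 2.*** Once $c_1$ and $c_2$ are fixed, (4) and (6) give $k\ge r(q+H)$ and $2\delta<h/J$ for large $c$.

For each $i$ with $B_i\neq0$, the sets $\{x:\omega_i^\top x_i\in\tau+h\mathbb Z\}$, $\tau\in[0,h)$, are disjoint. Only countably many of them have positive mass. We can therefore choose the tags so that $\mathbb P(\mathcal T)=0$; independent uniform choices do so almost surely.

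*Covering.* Fix $x\in(1-\epsilon)\mathcal C$. Take any pair $(s,S)$ supplied by Lemma 1 and put $\tilde x:=Q_{s,S}(x)$. Since $\|\tilde x-x\|_*\le\sqrt{n_x}h\le4\sigma\epsilon$, we have $\tilde x\in(1-\epsilon/2)\mathcal C$.

Lemma 2 and Theorem 1 supply $\theta$ and plans $z_i^*\in Z_i(\tilde x)$ that violate (3) by at most $h$. Their trajectory has $\Gamma\le1-\epsilon/8+h\le1-\epsilon/16$.

At most $\beta N$ agents have $\|\hat z_i-z_i^*\|>h$. Let $P$ assign to each of them the rounding of $z_i^*$. For a quiet agent, $Z_i(\tilde x)$ is a singleton, so rule 2 also returns the rounding of $z_i^*$. Rules 2–4 thus return plans that are entrywise within $2h$ of $z^*$. Lemma 3 gives $x\in\mathcal A_\lambda$ for $\lambda=(s,S,\theta,P)$.

Hence every $x\in(1-\epsilon)\mathcal C$ lies in $\mathcal A_\lambda$ for at least $e^{-\beta N}J$ labels.

*Counting.* Each of $S$, $\theta$ and $P$ is a multiset of at most $\beta N$ elements. The ground sets have sizes at most $n_xN$, $2HmN$ and $|\mathcal M|N$, respectively. Each of these is at most $N\exp(O(\Lambda^2))$.

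A set of size $Y$ has $\binom{Y+j}{j}\le(e(1+Y/j))^j$ multisets of size at most $j\ge1$. This bound increases with $j$, and for $j=0$ there is one multiset. For each shift, the logarithm of the number of labels is therefore at most
$$\beta N\cdot O\big(\Lambda^2+\ln(1/\beta)\big)=\epsilon N\cdot O\big((1+\ln c_2)/c_2\big).$$

Fix $c_2$ so that this is at most $\epsilon N/2$ and $\beta\le\epsilon/2$. There are then at most $Je^{\epsilon N/2}$ labels, while $\sum_\lambda\mathbb P(\mathcal A_\lambda)\ge Je^{-\beta N}$. Some label has $\mathbb P(\mathcal A_\lambda)\ge e^{-\epsilon N}$. Lemma 4 gives (7) and the claim about $\mathcal B$.

For the uniform measure on $(1-\epsilon)\mathcal C$, the per-agent volume ratio is at least $e^{-\epsilon}(1-\epsilon)^{n_x}\ge(1-2\epsilon)^{n_x}$. Together with $\mathcal X_{\rm RSI}\subseteq\mathcal C$, this proves (8).

*Randomized synthesis.* Draw $x$ from $\mathbb P$. Draw $s$ uniformly among the shifts with $|S_s|\le\beta N$, and construct $\lambda$ as above, using Step 1 of the proof of Theorem 1 to find $\theta$. A given label is produced with probability at most $\mathbb P(\mathcal A_\lambda)e^{\beta N}/J$. The labels with $\mathbb P(\mathcal A_\lambda)<\eta e^{-\epsilon N}$ therefore have total probability at most $\eta$. This proves Remark 1. ∎

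***Proof of Proposition 1.*** a) Let $w$ be a complex unit eigenvector of $A_i^\top$ whose eigenvalue has modulus $\varrho_i$. Write $A_i=G_i'-B_iK_i'$. By (9),
$$\varrho_i\|L_i^{1/2}w\|\le\frac{\|L_i^{1/2}w\|+u^i_{\max}\|B_i^\top w\|_1}{\sqrt{m_i+1}}\le\frac{2c_0^2}{\sqrt{m_i+1}}.$$
The shortest semiaxis of the $i$th ellipsoid is thus at most $2c_0^2/(\varrho_i\sqrt{m_i+1})$, and the others are at most $c_0$. The bound follows because $\mathcal C$ contains a product of balls of radius $8\sigma$.

b) The first two inequalities in (9) give invariance of each ellipsoid and admissibility of the inputs. The third gives $|d_iG_i'x_i|\le b_p^i/2$ and, by symmetry, $|d_iG_p'x_p|\le b_p^i/2$. Adding these bounds gives the relative-state constraint at the next step. ∎

***Proof of Theorem 3.*** Every agent has
$$x_i(t+1)=\big(0,\ 0,\ x_{i,1}(t),\ x_{i,2}(t),\ u_i(t)\big),\qquad\|x_i\|_\infty\le1,\quad|u_i|\le1.$$

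A *chain* is a list of agents $i_0,\dots,i_n$ with a parameter $\eta\in(0,1]$. Its *head* $i_0$ has the additional constraint $|x_4|+|\eta x_5-x_3|\le1$. Consecutive members are constrained in both orders, with $d_{i_j}x=x_4+(-1)^jx_5$ and bound $2$. For disjoint chains we have $m\le2$, and Assumption 2 holds with $K_i=0$, $c_0=3$ and $\rho=1/2$.

Consider initial states with $x_{i_j,2}=(-1)^j(1-\epsilon)$ and $x_{i_0,1}=a$, where $|a|\le(1-\epsilon)\eta$. All other entries are zero. These states lie in $(1-\epsilon)\mathcal C$, as one sees by applying $a/\eta$ along the chain at $t=0$ and zero afterwards. Safety at $t=1$ forces

$$|\eta u_{i_0}(0)-a|\le\epsilon,\qquad|u_{i_j}(0)-u_{i_{j+1}}(0)|\le2\epsilon.\tag{15}$$

a) Take $\eta=1$ and $n=\lceil k/r\rceil+1$. Then $2n+2\le8k/r$, so $(2n+2)\epsilon<1$. Divide a path into blocks of $(n+1)r$ agents. Within each block, let the residue classes modulo $r$ form $r$ chains, with their heads on the left.

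Under $\mathbb P$, each head independently has $a=\pm(1-\epsilon)$ with equal probabilities. Let all estimates be exact. By (15), $|u_{i_n}(0)-a|\le(2n+1)\epsilon<1-\epsilon$. Hence $u_{i_n}(0)$ has the sign of $a$.

Agent $i_n$ is more than $k$ hops from every head in its own block or an earlier one. In a safe initial state, the signs in each block are therefore determined by those in later blocks. By induction from the last block, at most one sign pattern is safe. Its probability is $2^{-N/(n+1)}<e^{-\epsilon N}$.

b) It suffices to treat $\delta=256\epsilon^2$. On a path with $N=4n$ agents, use the two-agent chains $(4j+1,4j+3)$ for $0\le j<n$, with $\eta=16\epsilon$. Let the vector $a$ of head values be uniform on $[-s,s]^n$, where $s=(1-\epsilon)\eta\ge8\epsilon$. In the rest of the proof, all norms are infinity norms.

Let $\mathcal S$ be the set of $a$ whose initial state lies in the RSI set. For $a\in\mathcal S$, let $f_j(a)$ be $\eta$ times the first input of head $j$ when its estimates are exact. By (15), $\|f(a)-a\|\le\epsilon$.

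Suppose that $a,a'\in\mathcal S$ and $\|a-a'\|\le2\delta$. The second member of a chain is adjacent to no head. It may therefore receive the estimates $(a+a')/2$ in both cases, and then it applies the same input. By (15),
$$\|f(a)-f(a')\|\le4\eta\epsilon=\delta/4.$$

For $a\in\mathcal S$, define
$$\tilde f_j(a):=\inf\{f_j(a')+\tfrac12\|a-a'\|:\ a'\in\mathcal S,\ \|a-a'\|\le2\delta\}.$$
Then $f_j(a)-\delta/4\le\tilde f_j(a)\le f_j(a)$, so $\|\tilde f(a)-a\|\le2\epsilon$. The infimum is unchanged if it is restricted to $\|a-a'\|\le\delta/2$. Consequently $\|\tilde f(a)-\tilde f(b)\|\le\frac12\|a-b\|$ for $a,b\in\mathcal S$ with $\|a-b\|\le\delta$.

The map $\Phi(a):=a+32\epsilon(a-\tilde f(a))$ moves each point by at most $\delta/4$. If $\|\Phi(a)-\Phi(b)\|\le\delta/2$, then $\|a-b\|\le\delta$, and so
$$\|\Phi(a)-\Phi(b)\|\ge(1+16\epsilon)\|a-b\|.$$

The set $\Phi(\mathcal S)$ lies in a cube of side $2s+\delta/2\le2s(1+8\epsilon)$. Divide this cube into equal cubes of side at most $\delta/2$. The preimage of each lies in a cube whose side is smaller by the factor $1+16\epsilon$. Hence
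$$\mathbb P(\mathcal S)\le\Big(\frac{1+8\epsilon}{1+16\epsilon}\Big)^n\le(1-4\epsilon)^n<e^{-\epsilon N}.\qquad∎$$
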